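# Consistency Models Need Polynomial Depth Even When the Score Is Shallow

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency models aim to replace the many network calls of a diffusion sampler by one. Their convergence guarantees for general data assume that some network is approximately self-consistent. We prove that this assumption can be impossible to meet. We construct a distribution on the unit ball of $\mathbb R^d$ whose scores are approximated by ReLU networks of polynomial size and polylogarithmic depth, and which has an equally shallow one-step generator. Yet every polynomial-size ReLU network that approximates its consistency function to a fixed constant error has depth $d^{\Omega(1)}$. The bound is unconditional and allows arbitrary real weights. It holds because the probability flow ODE is exponentially sensitive at almost all inputs. We also show that, unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, there are prompt-conditioned distributions with accurate shallow scores that no few-step sampler built from shallow networks can generate, however it is trained.

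## 1 Introduction

A diffusion model generates a sample by calling a score network many times in sequence (Song et al., 2021). A consistency model (Song et al., 2023) trains one network, usually of the same architecture, to output the endpoint of the probability flow ODE. Chen, Zhang, Oertell and Sun (2025) showed that this works for every data distribution with bounded support, provided that the consistency loss is small. They left lower bounds for multistep sampling and end-to-end results as open directions.

An end-to-end result must first answer a question about representation. *If a shallow network computes the score, can a shallow network have small consistency loss?* A positive answer would justify distillation for general data. A negative answer faces three difficulties.

**Sensitivity at typical inputs:** The consistency function of a two-point distribution is discontinuous, but it is easy to approximate in $L^2$. A large worst-case Lipschitz constant therefore proves nothing. The flow must be unstable on a set of large probability.

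**A short range of noise levels:** For data in the unit ball, the flow moves very little once the noise level is well below $d^{-1/2}$. Features placed at geometrically decreasing scales provide only $O(\log d)$ useful stages. A polynomial lower bound needs many sharp transitions close together.

**An easy score:** Random codes produce sharp transitions, but no efficient method is known for computing their posteriors. We need a distribution whose score is easy at every noise level, including during the transitions.

### 1.1 Our contributions

**An unconditional depth separation.** Our main theorem answers the question in the negative.

**Theorem 1** (informal, see Theorem 2 and Corollary 1). *There is a distribution on the unit ball of $\mathbb R^d$ whose scores have networks of polynomial size and polylogarithmic depth, while every polynomial-size ReLU network with small consistency loss has depth $d^{\Omega(1)}$. For a $1-o(1)$ fraction of inputs, a perturbation of relative size $\exp(-d^{\Omega(1)})$ moves the output of the consistency function by $1-o(1)$.*

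The same distribution has a shallow one-step generator. Thus the requirement to follow ODE trajectories can itself increase the necessary depth from polylogarithmic to polynomial.

**A lower bound for every multistep sampler.** For generation conditioned on a prompt, we show that giving up the trajectories does not help in general. Accurate shallow scores can carry out any polynomial-time computation. Hence no general few-step distillation is possible unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$ (Theorem 3).

### 1.2 Related work

Lyu et al. (2023), Li et al. (2024) and Dou et al. (2024) analyze consistency models under Lipschitz conditions. Chen et al. (2025) remove these conditions, and Spagnoletti et al. (2026) give further bounds for multistep sampling with an accurate model. Yakovlev (2026) proves approximation and estimation bounds for data near a smooth low-dimensional surface, with constants exponential in the inverse smoothing variance.

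The closest work to Theorem 2 is Gao et al. (2026). For Gaussian mixtures, they contrast efficient score approximation with an exponentially large Grönwall factor. As they point out, this compares upper bounds and does not give an approximation lower bound. To our knowledge, Theorem 2 is the first polynomial depth lower bound for the consistency function of a distribution with shallow scores.

The closest work to Theorem 3 is Liu (2025), who simulates Turing machines with drifts that need not approximate any score, and conjectures that accurate scores preclude such sequential computation. That paper concerns constant depth. Theorem 3 refutes the analogous statement for polylogarithmic depth and polynomially growing dimension, under the complexity assumption above. Anari et al. (2024) and Kou and Wang (2026) prove lower bounds on parallel sampling in oracle models. Those bounds do not constrain a generator that is trained for the target distribution.

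We borrow several ideas. Counting the linear pieces of a network against an iterated tent map is due to Telgarsky (2016). Our sharp transitions come from rank-one spiked matrices (Baik et al., 2005), analyzed by the second moment method as in Perry et al. (2018). Carlier et al. (2010) showed that separating the scales of the coordinates turns optimal transport into the triangular Knothe–Rosenblatt map. We obtain a similar effect for the probability flow with isotropic noise.

## 2 Preliminaries

**Score-based generative model:** Let $X\sim P_{\rm data}$ be bounded and let $Z\sim\mathcal N(0,I_d)$ be independent. The forward marginal $P_t$, with density $p_t$, is the law of $\alpha_tX+\sigma_tZ$. Here $\alpha_0=1$, $\sigma_0=0$, and $\alpha_t/\sigma_t$ is positive, smooth and strictly decreasing for $t>0$. In the variables $s=\alpha_t/\sigma_t$ and $y=x/\sigma_t$, the probability flow ODE (PF-ODE) of every such schedule is
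$$\frac{dy}{ds}=\mathbb E[X\mid sX+Z=y].\tag{1}$$
If $y(s)$ has the law of $sX+Z$ at one time, it does so at all times.

**Consistency models:** The consistency function is $f(x,t)=\lim_{s\to\infty}y(s)/s$, where $y(\alpha_t/\sigma_t)=x/\sigma_t$. By (1), $\mathbb E\|\frac d{ds}(y/s)\|\le\sqrt d/s^2$. So the limit exists almost surely, and
$$\mathbb E\|f(x,t)-y(s)/s\|\le\sqrt d/s.\tag{2}$$
Fix a grid $\tau_i=i\Delta\tau$ of $[0,T]$, and let $(x_t)$ be a PF-ODE trajectory with $x_T\sim P_T$. Following Assumption 1 of Chen et al. (2025), an estimate $\hat f$ has *consistency loss* $\epsilon_{\rm cm}$ if $\hat f(x,0)=x$ and
$$\mathbb E\|\hat f(x_{\tau_i},\tau_i)-\hat f(x_{\tau_{i+1}},\tau_{i+1})\|^2\le\epsilon_{\rm cm}^2\quad\text{for all }i.$$

**Networks and circuits:** A ReLU network of depth $D$ and width $B$ has $D$ hidden layers of at most $B$ units, with arbitrary real weights. The class $\mathsf{NC}/\mathrm{poly}$ consists of the languages with Boolean circuits of polynomial size and polylogarithmic depth. We write $W_2$ for the 2-Wasserstein distance.

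## 3 Main results

### 3.1 Lower bound for consistency functions

**Theorem 2** (Depth separation). *There are absolute constants $c,C>0$ such that, for every sufficiently large $d$, some distribution $P_{\rm data}$ on the unit ball of $\mathbb R^d$ has the following properties for every noise schedule.*

*For every $\delta\in(0,1/2)$, there are ReLU networks of width $(d/\delta)^C$ and depth $\log^C(d/\delta)$ as follows.*

1. *For each $t$ with $\alpha_t/\sigma_t\le1/\delta$, a network $\hat s_t$ satisfies $\sigma_t^2\,\mathbb E_{x\sim P_t}\|\hat s_t(x)-\nabla\log p_t(x)\|^2\le\delta^2$.*
2. *A network $G$ satisfies $W_2(\mathrm{Law}(G(Z)),P_{\rm data})\le\delta$.*

*For every $t$ with $\alpha_t\le\sigma_t$, the following hold.*

3. *There is a vector $e$ with $\|e\|\le\sigma_t\exp(-d^c)$ such that $\|f(x+e,t)-f(x,t)\|\ge1-o(1)$ with probability $1-o(1)$ over $x\sim P_t$.*
4. *Let $F$ be a ReLU network with $D\log(B+1)\le d^c$, or any function with Lipschitz constant at most $\exp(d^c)/\sigma_t$. Then*
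$$\big(\mathbb E_{x\sim P_t}\|F(x)-f(x,t)\|^2\big)^{1/2}\ge\tfrac16 .$$

The zero function has error at most $1$, so part 4 says that shallow networks improve on it by at most a constant factor. The Lipschitz alternative covers other architectures: if each layer is $\mathrm{poly}(d)$-Lipschitz on the input $x/\sigma_t$, then $\Omega(d^c/\log d)$ layers are needed. Part 4 also applies to a composition of $N$ networks of depth $D$, which needs $ND\log(B+1)>d^c$ to reproduce the flow.

**Corollary 1** (Consistency loss). *For this distribution, let $\tau$ be a grid time with $\alpha_\tau\le\sigma_\tau$. If $\hat f(\cdot,\tau)$ is as in part 4, then $\tau\epsilon_{\rm cm}/\Delta\tau\ge1/6$.*

*Proof.* Telescope $\hat f(x_\tau,\tau)-x_0$ over the $\tau/\Delta\tau$ grid intervals and apply Minkowski's inequality, as in Chen et al. (2025). ∎

### 3.2 Lower bound for multistep sampling

We model a finite-precision sampler as a Boolean circuit that reads a prompt and random bits and outputs a vector in fixed-point notation.

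**Theorem 3** (No general few-step distillation). *There are absolute constants $c,C>0$ with the following property. For every language $\mathcal A\in\mathsf P$ and every large $m$, there are distributions $P^w$, $w\in\{0,1\}^m$, on the unit ball of $\mathbb R^d$, with $m\le d\le\mathrm{poly}(m)$, such that:*

1. *For each $t$ with $\alpha_t/\sigma_t\le d^2$, one ReLU network of width $d^C$ and depth $\log^Cd$ satisfies*
$$\sigma_t^2\,\mathbb E_{x\sim P_t^w}\|\hat s_t(w,x)-\nabla\log p_t^w(x)\|^2\le d^{-c}\quad\text{for every }w.$$
2. *If samplers of polynomial size and depth $D(m)$ generate $P^w$ within $W_2$ distance $1/4$ for every $w$, then $\mathcal A$ has polynomial-size circuits of depth $D(m)+O(\log m)$.*

Take $\mathcal A$ to be $\mathsf P$-complete. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, no sampler can succeed with polylogarithmically many steps, each of polynomial size and polylogarithmic depth. This includes multistep consistency sampling with any schedule, as well as generators trained by distribution matching.

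In contrast, the scores in part 1 suffice for a diffusion sampler with polynomially many steps. For the Ornstein–Uhlenbeck process on $[d^{-2},\log d]$, their integrated squared error is $O(d^{-c}\log d)$, so the guarantee of Benton et al. (2024) applies.

### 3.3 Case studies

Suppose that $T\ge2$, $\Delta\tau\le1/2$, and each $\hat f(\cdot,\tau_i)$ is as in part 4 of Theorem 2.

**Case study 1:** For the Ornstein–Uhlenbeck process, $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Corollary 1 applies at a grid time in $[\frac12\log2,1]$ and gives $\epsilon_{\rm cm}/\Delta\tau\ge1/6$.

**Case study 2:** For the variance exploding process, $\alpha_t=1$ and $\sigma_t=t$. A grid time in $[1,3/2]$ gives $\epsilon_{\rm cm}/\Delta\tau\ge1/9$.

For data in the unit ball, the bounds of Chen et al. (2025) in these two cases tend to zero only if $\epsilon_{\rm cm}/\Delta\tau\to0$. On our distribution, shallow networks cannot reach that regime with any amount of data or optimization.

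## 4 Technical overview

**An unstable latent chain:** The data encode a chain $\theta_j=g(\theta_{j-1})+U_j$ of length $L=d^{\Omega(1)}$. Here $g$ is a triangle wave with slopes $\pm L$, and the $U_j$ are uniform on $[0,1]$. If the chain is generated in order with the $U_j$ held fixed, a small change in $\theta_0$ is multiplied by $L^L$. We show that the PF-ODE responds in the same way.

**Revealing one variable at a time:** Each $\theta_j$ slightly biases the amplitudes of a sparse collection of rank-one matrices. Just below their spectral threshold, these matrices act as one Gaussian observation of $\theta_j$. Its precision rises from below $L^{-100}$ to above $L^{100}$ while $s$ changes by a factor $e^{1/L}$. Thus $L$ successive transitions fit in $s\in[1,3]$. The score remains a short formula in matrix products.

**Forgetting old blocks:** We do not control the flow of a block after its threshold, and even a polynomially small influence from that block could overwhelm our perturbation. Uniform innovations solve this problem. Their density is locally constant, so two well-localized neighbors in the chain are independent under the posterior, up to an exponentially small error.

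**Transferring the perturbation:** Integration by parts shows that the change in the posterior mean of $\theta_j$ is nearly a convex combination of two terms. One is $\pm L$ times the change for $\theta_{j-1}$. The other is an average of its own earlier values. A maximum principle then gives amplification by $L(1+o(1/L))$ at each stage. An initial change of $L^{-L}/2$ becomes a shift by half a period, which flips a bit that determines the norm of the sample.

## 5 Conclusion

Bounded support and shallow accurate scores do not guarantee that a shallow consistency model exists. End-to-end guarantees for consistency models therefore need further structure in the data. Our distribution is artificial, and the exponent $c$ is very small. It remains open to find the optimal exponent and to obtain a separation with constant-depth scores.

## A The hard distribution

**Parameters:** Let $L$ be a large integer, and set
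$$n=L^4,\quad k=\lceil500\log L\rceil,\quad h=\frac1{Lk},\quad\omega=\frac1{4L},\quad\gamma=L^{-3},\quad s_j=e^{j/L},\quad K=L^{C_0},\quad A=K^{1/100}.$$
The integer $C_0$ is a large absolute constant. We write $u\prec v$ if $\|u\|\le L^{O(1)}v$ with an exponent independent of $C_0$. Hessians are measured in operator norm. A quantity is *negligible*, written $\mathrm{negl}$, if it is $\prec K^{-1/5}$. We choose $C_0$ last, so that the negligible quantities below are smaller than any fixed power of $1/L$ that we need. The letters $c,C$ denote absolute constants.

### A.1 Rank-one spikes

Identify the Hermitian $n\times n$ matrices with $\mathbb R^{n^2}$ through the Frobenius inner product. Let $\mathbb E_0$ denote standard Gaussian expectation on this space. For $v$ uniform on the unit sphere of $\mathbb C^n$, define
$$r_\beta(y)=\mathbb E_v\exp\big(\beta\sqrt n\,v^*yv-\beta^2n/2\big),\qquad W(y)=\sup_{|\beta|\le1-\omega}r_\beta(y).$$
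The overlap $q=|\langle v,v'\rangle|^2$ of two independent copies has law $\mathrm{Beta}(1,n-1)$. Hence
$$\mathbb E_0[r_\beta r_{\beta'}]=\mathbb Ee^{n\beta\beta'q}=\sum_{l\ge0}\kappa_l(\beta\beta')^l,\qquad\mathbb E_0[\nabla r_\beta\cdot\nabla r_{\beta'}]=\sum_{l\ge0}l\kappa_l(\beta\beta')^l,\tag{3}$$
where $\kappa_l=n^l/(n(n+1)\cdots(n+l-1))\in[e^{-l^2/(2n)},1]$.

We have $W\ge1$ and $W(y+z)\le e^{\sqrt n\|z\|}W(y)$. Moreover, for $0<\beta\le1-2\omega$,
$$r_\beta,\quad\beta^{-1}\nabla r_\beta,\quad\beta^{-1}\nabla^2r_\beta\quad\text{and their first }\beta\text{-derivatives are}\prec W.\tag{4}$$
Indeed, a $y$-derivative inserts the factor $\beta\sqrt n\,vv^*$. A $\beta$-derivative inserts $x-\beta n$ with $x=\sqrt n\,v^*yv$, and $|x|\le n(e^{x/n}+e^{-x/n})$.

**Lemma 1** (Tail bound). $\mathbb E_0[W^2;W>A]\le K^{-2}$.

*Proof.* Fix $|\beta|\le1-\omega$, $p=300$ and $q_0=(\omega/p)^2$. Write $r_\beta^p$ as an integral over $p$ independent vectors. Let $r_{\rm small}$ be the part where all pairwise overlaps are at most $q_0$. Let $r_{\rm large}$ be the part of $r_\beta^2$ where $q>q_0$. Then
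$$\mathbb E_0r_{\rm large}=\int_{q_0}^1(n-1)(1-q)^{n-2}e^{n\beta^2q}\,dq\le C\omega^{-1}e^{-\omega q_0n}\le e^{-cL}.$$
Also, $\mathbb E_0r_{\rm small}=\mathbb E[\exp(n\beta^2\sum_{i<j}q_{ij});\text{ all }q_{ij}\le q_0]$. Integrate the vectors one at a time. The matrix $\sum_{i<j}v_iv_i^*$ has norm at most $1+p\sqrt{q_0}=1+\omega$, so $\sum_{i<j}q_{ij}\le(1+\omega)\|\Pi v_j\|^2$ for a projection $\Pi$ of rank $p$. The moments of $\mathrm{Beta}(p,n-p)$ give $\mathbb Ee^{nx\|\Pi v\|^2}\le(1-x)^{-p}$ for $0\le x<1$. Since $\beta^2(1+\omega)\le1-\omega$, we get $\mathbb E_0r_{\rm small}\le\omega^{-p^2}$.

Wherever $r_{\rm large}\le r_\beta^2/p^2$, a union bound over pairs gives $r_\beta^p\le2r_{\rm small}$. Therefore
$$\mathbb E_0[r_\beta^2;r_\beta>A/e]\le2(A/e)^{2-p}\omega^{-p^2}+p^2e^{-cL}\prec K^{-2.9}.$$
Finally, $e^{\beta^2n/2}r_\beta$ is convex in $\beta$. So $W$ is at most $e$ times the maximum of $r_\beta$ over a grid of mesh at most $1/n$. Sum over the grid. ∎

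### A.2 Blocks

For $x>0$, put
$$\mathcal F(x)=\sum_{l\ge1}\kappa_l\Big(\frac{1-e^{-lh}}2\,e^{-xlh}\Big)^{2k},\qquad Q=\sqrt{\frac{\mathcal F(3)}{\mathcal F(4)}},\qquad\varepsilon=\frac L{\sqrt{KQ\mathcal F(4)}}.$$
For $j\ge1$, *block $j$ with parameter $\theta\in[0,L]$* consists of $K$ independent matrices, called *cells*. A cell is zero with probability $1-\varepsilon$. Otherwise it equals
$$s_{j+3}^{-1}e^{-hJ}\sqrt n\,vv^*,\qquad\Pr(J=i)=2^{-k}\binom ki\Big(1+(-1)^i\frac\theta L\Big),$$
with $v$ uniform and independent of $J$.

At time $s$, a noisy cell has density $1+\varepsilon(\phi_s+\theta\pi_s)$ relative to the Gaussian, where
$$\phi_s=\mathbb E\,r_{\beta_J}-1,\qquad\pi_s=L^{-1}\mathbb E(-1)^Jr_{\beta_J},\qquad\beta_J=\frac s{s_{j+3}}e^{-hJ},$$
and these two expectations use $J\sim\mathrm{Bin}(k,1/2)$. For $s\le s_{j+2}$, the bounds (4) apply and this density is at most $1+2\varepsilon W$. For noisy cells $y_{j1},\dots,y_{jK}$, define
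$$S_j=\varepsilon\sum_{u=1}^K\pi_s(y_{ju})-K\varepsilon^2\mathbb E_0[\phi_s\pi_s],\qquad I_j(s)=K\varepsilon^2\mathbb E_0\pi_s^2,\qquad\hat\theta_j=S_j/I_j.$$
Then $\mathbb E[S_j\mid\theta]=\theta I_j$.

**Lemma 2** (Precision of a block). *The function $I_j$ is a power series in $s^2$ with nonnegative coefficients and $I_j(0)=0$. It satisfies $I_j(s_{j-1})=1/Q$ and $I_j(s_j)=Q$. Moreover:*

- *(a) $L^{100}\le Q\prec1$, $\varepsilon\prec K^{-1/2}$, and $I_j(s_{j+2})\prec1$.*
- *(b) $I_{j-1}\ge Q^2I_j$ on $[s_{j-1},s_j]$, for $j\ge2$.*
- *(c) $K\varepsilon^2\mathbb E_0(\partial_s\pi_s)^2\le L^4\max(I_j,1/Q)$ for $s\le s_{j+2}$, and $I_j'\le2L^2I_j$ on $[s_{j-1},s_{j+2}]$.*
- *(d) $K\varepsilon^2\mathbb E_0[\nabla\pi_s\cdot\nabla\pi_{s'}]/s'=\partial_{s'}I_j(\sqrt{ss'})$.*

*Proof.* Use (3) and $\mathbb E(-1)^Je^{-lhJ}=((1-e^{-lh})/2)^k$. They give (d) and
$$I_j(s)=\frac{\mathcal F(x)}{Q\mathcal F(4)},\qquad x=L\log(s_{j+3}/s).$$
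The maximum of $(1-e^{-z})e^{-xz}/2$ is $\Lambda(x)=x^x/(2(x+1)^{x+1})$, attained at $z=\log(1+1/x)$. For $x\in[1,4]$, the term $l=\lceil z/h\rceil$ shows that $\mathcal F(x)\ge\Lambda(x)^{2k}/2$. For $r\in\{0,2\}$, the series with an extra factor $l^r$ is at most
$$\Lambda(x)^{2k-1}\sum_ll^re^{-lh}\le Ch^{-r-1}\Lambda(x)^{2k}.$$
Since $\Lambda(3)/\Lambda(4)>e^{1/4}$, part (a) follows. These bounds and Cauchy–Schwarz give (c) on $[s_{j-1},s_{j+2}]$. For smaller $s$, use that $\mathbb E_0(\partial_s\pi_s)^2$ increases with $s$. Part (b) follows from the log-convexity of $\mathcal F$. ∎

### A.3 The data

Let $g(\theta)=L\,\mathrm{dist}(\theta,\mathbb Z)$. Draw $\theta_0$ from $\mathcal N(0,1)$ conditioned on $[-L,L]$. For $1\le j\le L$, set
$$\theta_j=g(\theta_{j-1})+U_j,$$
with independent $U_j$ uniform on $[0,1]$. Let $\theta_{L+1}=b$ be a Bernoulli variable whose parameter is $g(\theta_L)-L/4$, clipped to $[0,1]$. The fractional parts of $\theta_1,\dots,\theta_L$ are independent and uniform. In particular, $\Pr(b=1)=1/2+O(1/L)$.

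Given the chain, $X$ has the following independent parts.

- Block $0$ is the single coordinate $a\theta_0$, where $a=Q^2$.
- For $1\le j\le L+1$, block $j$ has parameter $\theta_j$.
- The *readout* is $bK^{-4}\xi$, with $\xi$ uniform on $\{\pm1\}^{K^{12}}$. We regard it as part of block $L+1$.

The dimension is $d\le2K^{12}$. With $R=K^2+K$, we have $\|X\|\le R$ and $|\|X\|-bR|\le K$. The distribution in Theorem 2 is the law of $X/R$.

For block $0$, put $S_0=asy_0$, $I_0=1+a^2s^2$ and $\hat\theta_0=S_0/I_0$. Lemma 2(b) then holds for $j=1$ too.

**Lemma 3** (Concentration). *Fix $j\ge1$ and condition on any $\theta_j\in[0,L]$.*

- *(a) Let $T_s=S_j(s,sX+Z)-\theta_jI_j(s)$. For $s\le s_{j+2}$,*
$$\mathbb E|T_s|\le\sqrt{I_j}+\mathrm{negl},\qquad\mathbb E|\partial_sT_s|\le L^2\sqrt{\max(I_j,1/Q)}+\mathrm{negl}.$$
- *(b) Define $\tilde\theta_j$ like $\hat\theta_j$, omitting from the sum the cells with $W>3A$. For $s\in[s_j,s_{j+2}]$, we have $\Pr(|\tilde\theta_j-\theta_j|>\gamma)\le e^{-L^3}$.*

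*Part (b) also holds for $j=0$, with $\tilde\theta_0=\hat\theta_0$.*

*Proof.* Both variables in (a) are centered sums of $K$ independent copies of a variable $\chi\prec\varepsilon W$. The mean absolute value of such a sum is at most
$$\big(K\,\mathbb E[\chi^2;W\le A]\big)^{1/2}+2K\,\mathbb E[|\chi|;W>A].$$
The last term is negligible by Lemma 1. Under the square root, nonzero cells contribute $\prec K\varepsilon^3A^2$. Zero cells contribute at most $I_j$ or $K\varepsilon^2\mathbb E_0(\partial_s\pi_s)^2$, respectively. This proves (a).

In (b), the truncated statistic has mean $\theta_jI_j+\mathrm{negl}$, variance at most $2I_j$, and summands bounded by $1$. Bernstein's inequality gives the bound $2e^{-c\gamma^2Q}$. For $j=0$, use $\hat\theta_0-\theta_0=(asZ_0-\theta_0)/I_0$. ∎

## B Proof of Theorem 2, parts 3 and 4

We work with the unscaled vector $X$. Fix $s_*\in(0,1]$, and write $f(y)$ for the limit of the flow (1) started from $y$ at time $s_*$. Let $e_0$ be the unit vector of block $0$, and set
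$$\eta_0=L^{-L}/2,\qquad\eta=\eta_0\sqrt{I_0(s_*)}\le e^{-2L}.$$

**Proposition 1.** *Let $y=s_*X+Z$. With probability $1-O(1/L)$, one of $\|f(y)\|$ and $\|f(y+\eta e_0)\|$ is at most $2K$, and the other is at least $R-2K$.*

*Proof of parts 3 and 4.* Given a large dimension, take the largest $L$ whose construction fits, and pad with zero coordinates. Then $L\ge d^c$. For the data $X/R$, time $t$ corresponds to $s_*=\alpha_t/(\sigma_tR)\le1$. Part 3 is now Proposition 1.

The laws of $y$ and $y^\pm=y\pm\eta e_0$ differ by at most $\eta$ in total variation, and $f(y)$ has the law of $X$. So, with probability $1/2-o(1)$, we have $\|f(y)\|\ge R-2K$ and $\|f(y^\pm)\|\le2K$.

View $F$ as a function of $y$. We claim that $F(y)-\frac12(F(y^+)+F(y^-))=o(1)$ with probability $1-o(1)$. This is immediate in the Lipschitz case. A ReLU network has at most $(B+1)^D\le e^L$ affine pieces on any line, since each layer splits each piece into at most $B+1$. Given the other coordinates, $y_0$ has density at most $1$. Thus the segment $[y^-,y^+]$ contains a breakpoint with probability at most $2\eta e^L$, which proves the claim.

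Consequently, with probability $1/2-o(1)$, the error $\|F-f/R\|$ is at least $1/2-o(1)$ at one of the three points. This happens at $y$ with probability at least $1/6-o(1)$. The mean squared error is therefore at least $1/24-o(1)\ge1/36$. ∎

### B.1 Proof of Proposition 1

We state five lemmas and defer their proofs to Section B.2.

For $j\ge1$, let $\ell_j(\theta;y_j)$ be the log-likelihood ratio of block $j$ at time $s$. Define $\rho_j$ by
$$\ell_j(\theta;y_j)=\ell_j(0;y_j)+\theta S_j-\theta^2I_j/2+\rho_j(\theta;y_j).\tag{5}$$
The readout contributes a term linear in $\theta$ to $\rho_{L+1}$. For $j=0$, set $\ell_0=\theta S_0-\theta^2I_0/2$ and $\rho_0=0$, which absorbs the Gaussian prior. By (1), the velocity of block $j$ is the posterior mean of $s^{-1}\nabla\ell_j(\theta_j;y_j)$.

**Lemma 4** (Linearization). *With probability $1-O(1/L)$, there are convex sets $\mathcal U_j$, $1\le j\le L+1$, determined by $y_j(s_*)$, such that the following hold for $s,s'\in[s_*,s_{j+2}]$.*

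- *(a) Every solution of (1) with these initial blocks satisfies $y_j(s)\in\mathcal U_j$, whatever $y_0(s_*)$ is. On $\mathcal U_j$, every cell has $W\le3A$.*
- *(b) On $[0,L]\times\mathcal U_j$, the quantities $\rho_j$, $\partial_\theta\rho_j$, $\nabla\rho_j/s$, $\nabla^2\rho_j/s$, $\nabla^2\ell_j(0;\cdot)/s$ and $(1+\operatorname{diam}\mathcal U_j)^2\nabla^2S_j/s$ are negligible.*
- *(c) For $y,y'\in\mathcal U_j$, we have $\nabla S_j(s,y)/s\prec1$ and*
$$\nabla S_j(s,y)\cdot\nabla S_j(s',y')/s'=\partial_{s'}I_j(\sqrt{ss'})+\mathrm{negl}.$$

**Lemma 5** (A typical trajectory). *Evaluate the statistics along the trajectory, and put $c_j=\hat\theta_j(s_j)$. With probability $1-O(1/L)$, the following hold.*

- *(a) $|\hat\theta_0|\le L/2$ at all times. For $j\ge1$, $|S_j|\le L^{-40}$ on $[s_*,s_{j-1}]$ and $|\hat\theta_j|\le Q$ on $[s_{j-1},s_j]$.*
- *(b) For $0\le j\le L$, $|\hat\theta_j-c_j|\le\gamma$ on $[s_j,s_{j+2}]$.*
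- *(c) For $0\le j\le L$, $\int_{s_j}^{s_{j+2}}\Pr(|\theta_j-\hat\theta_j|>\gamma\mid y(s))\,ds\le e^{-L^2}$.*
- *(d) For $0\le j<L$, $\mathrm{dist}(c_j,\frac12\mathbb Z)>L^{j-L}+3\gamma$ and $c_{j+1}-g(c_j)\in[5L\gamma,1-5L\gamma]$.*

Let $y(s)$ and $y'(s)$ start from $y$ and $y+\eta e_0$. By the total variation bound, both satisfy Lemmas 4 and 5, with the same sets $\mathcal U_j$, with probability $1-O(1/L)$. We fix such a pair. The symbol $\Delta$ denotes the value at $y'$ minus the value at $y$.

**The local posterior.** *Stage $0$* is $[s_*,1]$. For $1\le i\le L$, *stage $i$* is $[s_{i-1},s_i]$. The blocks $j\ge i-1$ are *live* in stage $i$.

For $i\ge1$, let $\bar g$ be the affine function that agrees with $g$ near $c_{i-1}$, and let $\lambda_i=\pm L$ be its slope. Consider the reference measure under which $\theta_{i-1}$ has Lebesgue measure on $\mathbb R$, $\theta_i$ is uniform on $\bar g(\theta_{i-1})+[0,1]$, and later variables follow the chain. In stage $0$, give $\theta_0$ Lebesgue measure and let all later variables follow the chain.

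The *local posterior* has density proportional to $\exp(\sum_{j\text{ live}}\ell_j)$ relative to this measure. Here we extend (5) to $\theta\in\mathbb R$ by clipping the argument of $\rho_j$ to $[0,L]$. Let $m_j$ and $V_{jl}$ be its means and covariances. The *local velocity* of block $j$ is the local mean of $s^{-1}\nabla\ell_j$.

**Lemma 6** (Covariances). *Let $\zeta=L^{-20}$. At every point of the segment from $y(s)$ to $y'(s)$, all local variances are at most $L^2$. In stage $i\ge1$, for all $j>i$,*
$$V_{ii}I_i\le(1+\zeta)\min(1,I_i),\qquad V_{i-1,i-1}I_{i-1}=1+O(\zeta),\qquad V_{i-1,i}I_i=O(\zeta),$$
$$V_{i,i-1}I_{i-1}=\lambda_i(1-V_{ii}I_i)+O(\zeta),\qquad|V_{ji}|\le CL^2V_{ii},\qquad|V_{j,i-1}|I_{i-1}\le CL^3.$$
*In stage $0$, $V_{00}I_0=1+O(\zeta)$ and $|V_{j0}|I_0\le CL^2$.*

**Lemma 7** (Forgetting). *Suppose that $i=0$, or that $|c'_{i-1}-c_{i-1}|\le L^{i-1-L}$. Along both trajectories in stage $i$, the local means are $O(L)$. The distance between the true and local velocities of the live blocks has integral at most $e^{-cL^2}$ over this stage.*

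**Lemma 8** (Readout). *With probability $1-O(1/L)$, we have $|g(c_L)-L/4|\ge2$ and*
$$\big|\|f(y)\|-R\,\mathbf 1\{g(c_L)>L/4\}\big|\le2K.$$

**Step 1: equations for the difference.** Suppose that Lemma 7 applies in stages $0,\dots,i$. Put $\eta_j=\lambda_j\eta_{j-1}$ and $z_j=\Delta\hat\theta_j$. Let $M_i$ be the larger of $|\eta_i|$ and the supremum of $|\Delta m_j|$ over these stages and their live blocks. Let $N$ be the supremum, over the same stages, of the norm of the live part of $\Delta y$. Both are finite.

The local velocity of block $j$ is
$$s^{-1}\big(\nabla\ell_j(0;y_j)+m_j\nabla S_j+\mathbb E_{\rm loc}\nabla\rho_j\big).$$
The derivative of the last term consists of a mean of $\nabla^2\rho_j/s$ and covariances of $\nabla\rho_j/s$ with the $\nabla\ell_l$. It is negligible by Lemmas 4 and 6. Hence, for a live block,
$$\Delta y_j(s)=\Delta y_j(s_*)+\int_{s_*}^s\frac{\nabla S_j}{s'}\,\Delta m_j\,ds'+O(\mathrm{negl}\cdot N+e^{-cL^2}).\tag{6}$$
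Since $e^{-cL^2}\le\mathrm{negl}\cdot\eta_0$, absorbing the error gives $N\prec M_i$.

Let $\mu_{j,s}$ be the probability measure on $[0,s]$ with distribution function $s'\mapsto I_j(\sqrt{ss'})/I_j(s)$. Set $\Delta m_j=0$ before $s_*$. For live $j\ge1$, the mean value theorem, (6) and Lemma 4(c) give
$$\Delta S_j(s)=I_j(s)\int\Delta m_j\,d\mu_{j,s}+\mathrm{negl}\cdot M_i.\tag{7}$$
In stage $i$, this implies $|\Delta S_j|\le2M_i/Q$ for $j>i$, and $|z_j|\le3M_i$ for live $j\le i$. For $j=0$, the latter bound follows directly from (6).

Differentiating the local means along the segment gives $\Delta m_j=\sum_l\bar V_{jl}\Delta S_l+\mathrm{negl}\cdot M_i$, where $\bar V$ is the average of $V$ over the segment. For $i\ge1$, put $w=\min(1,I_i,\bar V_{ii}I_i)$. Lemma 6 yields, in stage $i$,
$$\Delta m_{i-1}=z_{i-1}+O(\zeta M_i),\tag{8}$$
$$\Delta m_i=(1-w)\lambda_iz_{i-1}+wz_i+O(\zeta M_i),\tag{9}$$
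$$|\Delta m_j|\le CL^3(|z_{i-1}|+w|z_i|)+O(\zeta M_i)\qquad(j>i).\tag{10}$$
In stage $0$, it yields $\Delta m_0=z_0+O(\zeta M_0)$ and $|\Delta m_j|\le CL^2|z_0|+O(\zeta M_0)$.

**Step 2: block $0$.** Let $i\in\{0,1\}$. Up to the error of Lemma 7,
$$\frac d{ds}\frac{\Delta y_0}{\sqrt{I_0}}=\frac a{\sqrt{I_0}}(\Delta m_0-z_0).$$
Since $\int_0^3aI_0^{-1/2}ds=O(\log L)$, we obtain $z_0=asI_0^{-1/2}(\eta_0+O(\zeta M_i\log L))$. Therefore
$$|z_0|\le\eta_0+L^{-10}M_0\ \text{ in stage }0,\qquad|z_0-\eta_0|\le L^{-10}M_i\ \text{ on }[1,s_i].\tag{11}$$

**Step 3: later blocks.** Put $E_0=0$ and $E_j=L\sup_{\text{stage }j}|z_{j-1}-\eta_{j-1}|$. Fix $j\in\{i-1,i\}$ with $j\ge1$, and let $u=\Delta m_j-\eta_j$. By (7) and (9), in stage $j$,
$$|u(s)|\le(1-w)E_j+w\int|u|\,d\mu_{j,s}+C\zeta M_i.$$
If $j=i-1$, then (8) gives the same inequality in stage $j+1$ with $w=1$. Before stage $j$, we have $|u|\le2M_i$.

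Apply Lemma 10, noting that $\log(QI_j(s_i))=O(\log L)$. Then use (7), with $\mu_{j,s}([0,s_{j-1}])\le1/Q$ for $s\ge s_j$. We get
$$|\Delta m_j-\eta_j|\le E_j+L^{-15}M_i\ \text{ on }[s_{j-1},s_i],\qquad|z_j-\eta_j|\le E_j+L^{-10}M_i\ \text{ on }[s_j,s_i].\tag{12}$$

**Step 4: induction.** We prove, for $i=0,\dots,L$, that Lemma 7 applies in stage $i$ and that
$$M_i\le L^4|\eta_i|,\qquad E_i\le iL^{-5}|\eta_i|.\tag{13}$$
For $i=0$, Step 1 and (11) give $M_0\le CL^2(\eta_0+L^{-10}M_0)$, which implies (13).

Assume the claim through stage $i-1$. By (11) or (12),
$$|c'_{i-1}-c_{i-1}|=|z_{i-1}(s_{i-1})|\le2|\eta_{i-1}|=L^{i-1-L}.$$
So Lemma 7 applies in stage $i$. Using (11) or (12) again, now through stage $i$, gives
$$E_i\le LE_{i-1}+L^{-9}M_i.\tag{14}$$
Thus $|\lambda_iz_{i-1}|$ and $|\Delta m_i|$ are $O(|\eta_i|+L^{-9}M_i)$ in stage $i$. By (9), so is $w|z_i|$. Now (8), (10) and $M_{i-1}\le L^3|\eta_i|$ give
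$$M_i\le CL^3(|\eta_i|+L^{-9}M_i).$$
This proves the first bound in (13), and (14) then proves the second.

**Step 5: the bit flips.** Since $|\eta_L|=1/2$, (12) and (13) give $c'_L-c_L=\pm1/2+O(L^{-4})$. The identity $g(\theta\pm1/2)=L/2-g(\theta)$ shows that
$$g(c'_L)-L/4=-(g(c_L)-L/4)+O(L^{-3}).$$
Applying Lemma 8 to both trajectories finishes the proof. ∎

### B.2 Proof of auxiliary lemmas

*Proof of Lemma 4.* By Lemma 1 and a union bound, every initial cell has $W\le A$ with probability $1-O(L/K)$. Given $\theta_j$ and the noisy cell, the probability that the cell is nonzero is at most $4\varepsilon W$. Its speed is therefore at most $4\sqrt n\,\varepsilon W$. Within distance $n^{-1/2}$ of its starting point, $W\le3A$. Since $s_{j+2}\le3$, the cell stays in the ball of radius $36\sqrt n\,\varepsilon A<n^{-1/2}$ around that point. Let $\mathcal U_j$ be the product of these balls. Then $\operatorname{diam}\mathcal U_j\prec A$.

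Consider the average over the $K$ cells of any one of
$$\pi_s\phi_s,\qquad\pi_s^2,\qquad\frac{\nabla\pi_s(y)}s\cdot\frac{\nabla\pi_{s'}(y')}{s'}.$$
We claim that it differs from its $\mathbb E_0$-mean, taken with $y'=y$, by $\prec K^{-1/3}$, uniformly in the times and in $y,y'\in\mathcal U_j$. By (4), moving each cell back to its initial value costs $\prec\varepsilon A^3$. Rounding the times to a grid of mesh $1/K$ costs $\prec A^2/K$.

Given $\theta_j$, the initial cells are independent. After truncation to $\{W\le A\}$, Hoeffding's inequality bounds all deviations on the grid by $\prec A^2K^{-0.4}$, except with probability $e^{-cK^{0.2}}$. Each truncated mean differs from the $\mathbb E_0$-mean by $\prec\varepsilon A^3+K^{-2}$. This proves the claim.

The claim and Lemma 2(d) give (c). In particular, $\|\nabla S_j/s\|^2=I_j'/(2s)+\mathrm{negl}\prec1$, because $I_j'(s)/s$ is increasing.

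The contribution of the cells to $\partial_\theta\ell_j$ is
$$\sum_u\frac{\varepsilon\pi_s}{1+\varepsilon(\phi_s+\theta\pi_s)}=\varepsilon\sum_u\pi_s-\varepsilon^2\sum_u\pi_s(\phi_s+\theta\pi_s)+\mathrm{negl}=S_j-\theta I_j+\mathrm{negl}.$$
This controls $\partial_\theta\rho_j$ and $\rho_j$. Each cell contributes $\prec\varepsilon^2A^2$ to $\nabla\rho_j/s$, so its total norm is $\prec K^{-1/2}A^2$. The three Hessians divided by $s$ are block diagonal, with blocks $\prec\varepsilon A$. This proves (b) for the cells.

It remains to treat the readout coordinates $z$. They add $\theta\ell_{\rm out}$ to $\rho_{L+1}$, where
$$\ell_{\rm out}=\sum_u\big(\log\cosh(sK^{-4}z_u)-s^2K^{-8}/2\big).$$
With probability $1-O(1/K)$, the initial point has $|\|z\|^2-K^{12}|\le K^7$ and $\sum_uz_u^4\le K^{13}$. Then $\ell_{\rm out}=O(1/K)$ there for all $s\le3$. On the unit ball around it, $\nabla\ell_{\rm out}/s=O(K^{-2})$ and $\nabla^2\ell_{\rm out}/s=O(K^{-8})$. The readout therefore stays in this ball, which we include as a factor of $\mathcal U_{L+1}$. ∎

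*Proof of Lemma 5.* Along the line $sX+Z$, we have $S_j=\theta_jI_j+T_s$ and $\hat\theta_j=\theta_j+T_s/I_j$. Lemmas 2, 3 and 9 give, along the PF-ODE,
$$\mathbb E\sup_{s_*\le s\le s_{j-1}}|S_j|\le\frac{CL^2}{\sqrt Q},\qquad\mathbb E\Big|\frac{d\hat\theta_j}{ds}\Big|\le\frac{CL^2}{\sqrt{I_j}}\ \text{ on }[s_{j-1},s_{j+2}].$$
They also give $\mathbb E|\hat\theta_j(s_{j-1})|\le C\sqrt Q$. For $j=0$, the value along the line is $(a^2s^2\theta_0+asZ_0)/I_0$. It starts at zero and has variation at most $|\theta_0|+|Z_0|$, of which at most $(|\theta_0|+|Z_0|)/a$ occurs after $s=1$. Markov's inequality and a union bound prove (a) and (b).

On the event of Lemma 4, $\hat\theta_j=\tilde\theta_j$ at the relevant times. So the integral in (c), restricted to this event, has expectation at most $e^{-L^3}$ by Lemma 3(b). This proves (c).

For (d), draw the chain from the posterior given $y(s_{j+1})$. It has its prior law. On the events of Lemma 4 and (b), Lemma 3(b) places $\theta_j$ and $\theta_{j+1}$ within $2\gamma$ of $c_j$ and $c_{j+1}$, except with probability $2e^{-L^3}$. The fractional part of $\theta_j$ has bounded density, and $\theta_{j+1}-g(\theta_j)$ is uniform. Hence (d) fails at $j$ on these events with probability $O(L^{j-L}+L\gamma)$. The sum over $j<L$ is $O(1/L)$. ∎

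*Proof of Lemma 6.* By Lemma 4(b), $S_j$ is affine on the segment up to a negligible error. Lemma 5(a) then shows that
$$Y=\sum_{j>i}\big(\theta_jS_j-\theta_j^2I_j/2+\rho_j\big)$$
satisfies $|Y|\le L^{-37}$. The prior law of the later variables given $\theta_i$ is $L$-Lipschitz in $\theta_i$ in total variation. Therefore $\psi(\theta_i)=\mathbb E[e^Y\mid\theta_i]$ is $CL^{-36}$-Lipschitz. For $j>i$, the local conditional mean $\Phi_j(\theta_i)$ of $\theta_j$ is $CL^2$-Lipschitz.

For $i\ge1$, the local density of $(\theta_{i-1},\theta_i)$ is proportional to
$$\mathbf 1\{0\le\theta_i-\bar g(\theta_{i-1})\le1\}\exp\Big(\sum_{j=i-1,i}(\theta_jS_j-\theta_j^2I_j/2)+H\Big),\tag{15}$$
where $H=\rho_{i-1}+\rho_i+\log\psi$. Write $\partial=\partial_{\theta_{i-1}}+\lambda_i\partial_{\theta_i}$. Then $|H|\le L^{-36}$ and $|\partial H|\le CL^{-35}$.

By the Brascamp–Lieb (1976) inequality, restricting a Gaussian to a convex set does not increase its covariance. The factor $e^H$ multiplies variances by at most $e^{2\|H\|_\infty}$. Thus $V_{jj}\le(1+\zeta)/I_j$ for $j=i-1,i$. The strip constraint gives $\sqrt{V_{ii}}\le L\sqrt{V_{i-1,i-1}}+1/2\le1$. Cauchy–Schwarz and Lemma 2(b) give $|V_{i-1,i}|I_i\le2/Q$. The Markov property gives $|V_{ji}|\le CL^2V_{ii}$.

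The strip is invariant in the direction $\partial$. Integration by parts therefore gives, for every Lipschitz $\Phi$,
$$\operatorname{Cov}(\Phi,\,I_{i-1}\theta_{i-1}+\lambda_iI_i\theta_i)=\mathbb E\,\partial\Phi+\operatorname{Cov}(\Phi,\partial H).$$
The choices $\Phi=\theta_{i-1}$, $\Phi=\theta_i$ and $\Phi=\Phi_j(\theta_i)$ prove the remaining bounds. In stage $0$, the density of $\theta_0$ is a Gaussian of precision $I_0$ times $\psi$, and the same calculation in one variable applies. ∎

*Proof of Lemma 7.* In stage $0$, the true posterior is the local posterior conditioned on $|\theta_0|\le L$. The local law of $\theta_0$ is within a constant factor of $\mathcal N(\hat\theta_0,1/I_0)$, and $|\hat\theta_0|\le L/2$. So the omitted part has mass and first moment at most $e^{-cL^2}$.

Let $i\ge1$, and consider either trajectory with its own values $c_j$. Let $\mathcal B$ be the event that $|\theta_j-c_j|\le2\gamma$ for $j\in\{i-2,i-1\}$, $j\ge0$. On $\mathcal B$, Lemma 5(d) and the hypothesis give $g(\theta_{i-1})=\bar g(\theta_{i-1})$. For $i\ge2$, the transition density from $\theta_{i-2}$ to $\theta_{i-1}$ equals $1$ throughout $\mathcal B$. For $i=1$, the constraint $|\theta_0|\le L$ holds throughout $\mathcal B$.

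Consequently, the true posterior of the live variables given $\mathcal B$ is *exactly* the local posterior given $|\theta_{i-1}-c_{i-1}|\le2\gamma$. The true posterior mass of $\mathcal B^c$ has time integral at most $2e^{-L^2}$, by Lemma 5(b,c).

To bound the local mass of the complement, write $x=\theta_{i-1}-\hat\theta_{i-1}$ and $I=I_{i-1}\ge Q$. By (15), the density of $x$ is within a constant factor of the density proportional to $e^{-Ix^2/2}\Psi(x)$, where
$$\Psi(x)=\int_{\bar g(\hat\theta_{i-1}+x)+[0,1]}e^{\theta S_i-\theta^2I_i/2}\,d\theta.$$
Lemmas 2(b) and 5(a) give $I_i\le I/Q^2$ and $|S_i|\le I/Q$. Hence
$$|\log\Psi(x)-\log\Psi(0)|\le L^{-90}I(|x|+x^2).$$
After division by $\Psi(0)$, the unnormalized density is at least $c$ for $|x|\le1/I$, and at most $e^{-Ix^2/4}$ for $|x|>\gamma$. The local mass and first moment of $\{|x|>\gamma\}$ are therefore at most $e^{-L^2}$.

In both cases, the local means are $O(L)$. Since $\|\nabla\ell_j/s\|\le\mathrm{poly}(K)(1+|\theta_j|)$, the velocity bound follows. ∎

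*Proof of Lemma 8.* Draw the chain from the posterior given $y(s_{L+1})$. With probability $1-O(1/L)$, we have $|\theta_L-c_L|\le2\gamma$ and $|g(\theta_L)-L/4|\ge3$. On this event, $|g(c_L)-L/4|\ge2$ and $b=\mathbf 1\{g(c_L)>L/4\}$.

Let $q_s(y)=\Pr(b=1\mid sX+Z=y)$. Lemma 3(b) for block $L+1$ gives $\mathbb E[q_s(1-q_s)]\le e^{-L^3}$ at $s=s_{L+1}$. The same holds for larger $s$, because those observations are more informative.

Along the line $y=sX+Z$, the derivative of $q_s$ is the posterior covariance of $b$ with a variable bounded by $R\|y\|+2sR^2$. By Lemma 9 and Cauchy–Schwarz, the expected variation of $q_s(y(s))$ over $[s_{L+1},d]$ is at most $\mathrm{poly}(d)e^{-L^3/2}$.

Now draw $X'$ from the posterior given $y(d)$. Its bit agrees with $b$ except with probability $o(1/L)$. By (2), $\mathbb E\|X'-f(y)\|\le2/\sqrt d$. The claim follows from Markov's inequality and $|\|X\|-bR|\le K$. ∎

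## C Proof of Theorem 2, parts 1 and 2

In this section, "polynomial" means polynomial in $d/\delta$. Division and iterated sums and products of numbers, matrices and univariate polynomials have Boolean circuits of polynomial size and polylogarithmic depth (Borodin et al., 1983; Beame et al., 1986). By Taylor expansion, so do logarithms and exponentials of polynomially bounded arguments, to polynomial bit precision.

A ReLU network simulates such a circuit gate by gate using $\min$, $\max$ and $1-x$, which keeps all gate values in $[0,1]$. One layer of steep ramps supplies $O(\log(d/\delta))$ bits of each clipped input coordinate, correctly outside a set of arbitrarily small probability. It therefore suffices to give circuits with polynomially bounded outputs.

**Discretizing the chain.** Put $u_0=\theta_0$ and $u_j=\theta_j\bmod1$ for $1\le j\le L$. These variables are independent, and $\theta_j$ is the number in $g(u_{j-1})+[0,1)$ congruent to $u_j$ modulo $1$. Round each $u_j$ to a grid of mesh $1/N$. Except with probability $O(L^2/N)$, every $\theta_j$ changes by $O(1/N)$. The resulting data $X'$ can thus be coupled to $X$ with $\mathbb E\|X-X'\|^2\le\mathrm{poly}(d)/N$.

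**The score.** Let $m$ and $m'$ be the posterior means for $X$ and $X'$ at a polynomially bounded time $s$. Both are bounded by $R$ and are $sR^2$-Lipschitz. Replacing $X$ by $X'$ changes the mean squared denoising risk of either function by at most $\mathrm{poly}(d/\delta)/\sqrt N$. Now $m'$ is optimal for $X'$, and its excess risk for $X$ equals $\mathbb E\|m'-m\|^2$. So a polynomial $N$ makes this quantity as small as required.

The score of $sX'+Z$ is $\nabla\log\mathcal Z(y)-y$, where $\mathcal Z$ is its likelihood ratio. The Hessian of $\log\mathcal Z$ is bounded by $s^2R^2$. We may therefore round $y$ and use finite differences of $\log\mathcal Z$.

The likelihood of block $j\le L$ depends only on $(u_{j-1},u_j)$, and the last block depends only on $b$. Hence $\mathcal Z$ is computed by a product of $O(L)$ transfer matrices of polynomial size. Their entries are built by sums and products from exponentials and values of $r_\beta$. The Dirichlet moments of $(|v_1|^2,\dots,|v_n|^2)$ give
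$$r_\beta(y)=e^{-\beta^2n/2}\sum_{l\ge0}\frac{(\beta\sqrt n)^l}{n(n+1)\cdots(n+l-1)}\,[z^l]\exp\Big(\sum_{i\ge1}\frac{z^i\operatorname{tr}(y^i)}i\Big).$$
The $l$-th summand is at most $(\beta\sqrt n\|y\|)^l/l!$ in absolute value. All likelihoods lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$ on the clipped inputs. Polynomially many terms and bits therefore suffice, and all operations are of the kinds listed above. The term $-y$ and the rescaling to $x$ are linear. This proves part 1.

**The generator.** Thresholds at Gaussian quantiles extract $O(\log(d/\delta))$ fair bits from each input coordinate, outside a set of arbitrarily small probability. The vector $X'$ uses $O(d)$ independent scalar random variables, each of which can be approximated from such bits by a lookup table. Draw all the $u_j$ in parallel, then all the $\theta_j$, then $b$, and finally all cells and the readout. Each $v$ is a normalized Gaussian vector. This proves part 2. ∎

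## D Proof of Theorem 3

Take a circuit of fan-in two for $\mathcal A$ on inputs of length $m$. Pad it so that it has $L$ gates, with $m\le L\le\mathrm{poly}(m)$, listed in topological order with the output last. For a prompt $w$, let $\theta_j\in\{0,1\}$ be the value of gate $j$. Let $X$ consist of blocks $1,\dots,L$ with these parameters, together with the readout for $b=\theta_L$. Let $P^w$ be the law of $X/R$.

**Part 1.** Given the $\theta_j$, the score is computed as in Appendix C. At time $s$, the network substitutes the following values for them.

- If $s_j\le s$, it decodes $\theta_j$ from block $j$ by a likelihood ratio test.
- For the first $j$ with $s_j>s$, it evaluates gate $j$ on $w$ and the decoded values.
- For every later $j$, it uses $0$.

By Lemma 3(b), some test at time $s_j$ has both error probabilities at most $e^{-L^3}$. Such a test also exists at later times, since one can add noise. The likelihood ratio test, with the ratio computed within a constant factor, thus has error $O(e^{-L^3})$. All outputs of the circuit are polynomially bounded, so decoding errors contribute $o(1/L)$ to the squared score error.

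A block of the third kind has $s<s_{j-1}$. Write $p_\theta=1+\varepsilon(\phi_s+\theta\pi_s)\ge1/2$. Then
$$\nabla\log p_\theta-\nabla\log p_0=\frac{\varepsilon\theta(\nabla\pi_s-\pi_s\nabla\log p_0)}{p_\theta},\qquad\|\nabla\log p_0\|\le\sqrt n.$$
By Lemma 2, this block contributes at most
$$4K\varepsilon^2\,\mathbb E_0\big[\|\nabla\pi_s\|^2+n\pi_s^2\big]\le CL^4/Q.$$
If $\theta_L$ is replaced by $0$, then $s\le3$ and the readout contributes $O(K^{-4})$. Including rounding, the total squared error is at most $1/L\le d^{-c}$. The network evaluates only one gate of the original circuit, so its depth is polylogarithmic.

**Part 2.** Every point in the support of $P^w$ has norm within $1/K$ of $\mathbf 1\{w\in\mathcal A\}$. Compare the norm of the sampler's output with $1/2$. By Markov's inequality and the $W_2$ bound, this decides $\mathcal A$ with error probability at most $1/4+o(1)$.

A majority of $O(m)$ parallel repetitions has error below $2^{-m}$. Some fixed choice of the random bits is then correct for all prompts, as in Adleman (1978). The norm comparison and the majority add depth $O(\log m)$. ∎

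## E Technical lemmas

**Lemma 9** (Variation along the flow). *Let $y(s)$ solve (1) with the marginals of $sX+Z$. For every $C^1$ function $\Phi(s,y)$,*
$$\mathbb E\Big|\frac d{ds}\Phi(s,y(s))\Big|\le\mathbb E\Big|\frac d{ds}\Phi(s,sX+Z)\Big|.$$

*Proof.* By (1), the derivative on the left is the conditional mean of $\partial_s\Phi+\nabla\Phi\cdot X$ given $sX+Z=y(s)$. Apply Jensen's inequality. ∎

**Lemma 10** (Maximum principle). *Fix $j\ge1$, and write $I=I_j$, $\mu_s=\mu_{j,s}$ and $t_0=s_{j-1}$. For $s\ge t_0$, we have $\mu_s([0,t_0])\le(QI(s))^{-1/2}$.*

*Let $u$ be bounded and measurable on $[0,t_1]$, with $|u|\le M$ on $[0,t_0)$. Suppose that, on $[t_0,t_1]$,*
$$|u(s)|\le(1-w(s))E+w(s)\int|u|\,d\mu_s+\nu,\qquad0\le w(s)\le\min(1,I(s)),$$
*with constants $E,\nu\ge0$. Then, on $[t_0,t_1]$,*
$$|u(s)|\le E+(\nu+M/\sqrt Q)\big(1+\log(QI(s))\big).$$

*Proof.* Since $I$ is a power series with nonnegative coefficients, for $s'\le s$,
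$$I(s')\le I(\sqrt{ss'})\le\sqrt{I(s)I(s')}.$$
The upper bound proves the first assertion and gives $w(s)\mu_s([0,t_0])\le Q^{-1/2}$. With $\nu'=\nu+M/\sqrt Q$, the function $v=(|u|-E)_+$ therefore satisfies
$$v(s)\le\int_{t_0}^sv\,d\mu_s+\nu'.$$
The lower bound shows that $\mu_s$ is stochastically dominated by $dI/I(s)$ on $[0,s]$. So $\Gamma=1+\log(QI)$ satisfies
$$\int_{t_0}^s\Gamma\,d\mu_s\le\frac1{I(s)}\int_{t_0}^s\Gamma\,dI=\Gamma(s)-1.$$
It follows that $(v-\nu'\Gamma)(s)\le\int_{t_0}^s(v-\nu'\Gamma)\,d\mu_s$. The mass $\mu_s([t_0,s])$ is at most $1-I(t_0)/I(t_1)<1$. Taking the supremum over $s$ forces $v-\nu'\Gamma\le0$. ∎
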